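# A Short Proof of the Stability Theorem for k-Means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-David, Pál and Simon proved that k-means clustering is stable on a finitely supported distribution exactly when the distribution has a single optimal partition. We give a short, self-contained proof of their theorem. The original argument shows, through a chain of lemmas, that the difference of the risks of two optimal partitions has a non-zero gradient or an indefinite Hessian. We replace that analysis by one explicit perturbation: rescaling the weight of a single cluster of one partition. This moves no center of that partition, but for a suitable cluster it moves a center of the other. The rest is completing a square and applying the central limit theorem.

## 1 Introduction

A clustering algorithm is stable if large independent samples from one distribution lead it to nearly the same clustering. Since stability is often used to select the number of clusters, one would like to know what it detects. Ben-David, Pál and Simon [2] answered this for k-means on distributions with finite support: it detects whether the optimal partition is unique. We give a simpler proof of their result, under the same hypotheses.

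That uniqueness gives stability goes back to Pollard's consistency theorem [3]. Ben-David, von Luxburg and Pál [1] proved instability when several optima are related by a symmetry of the distribution, and conjectured that the symmetry can be dropped. The theorem of [2] confirms this for k-means with finite support. The subject is also treated in Simon's lectures [4] and in von Luxburg's survey [5], which sketches the instability argument for a symmetric example.

The difficulty, and our way around it, can be seen on four points. Let $k=2$ and take the uniform distribution on $(\pm1,\pm1)$. There are two optimal partitions, left/right and top/bottom. In both, every point is at distance 1 from its center. As long as the centers are held fixed, therefore, no change of the weights breaks the tie. Now give weight $(1+t)/4$ to each point on the right and $(1-t)/4$ to each point on the left. The left and right centers stay where they were, and the risk of that partition is still 1. The top and bottom centers follow the mass, and the risk of that partition drops to $1-t^2$. We show that a perturbation of this kind exists for every pair of optimal partitions, with or without symmetry.

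We keep the overall plan of [2]: represent samples by weight vectors, compare two optimal partitions at a time, and conclude by the central limit theorem. Our contribution is the comparison itself, which takes up most of the proof in [2].

Section 2 fixes notation and Section 3 states the theorem. Section 4 outlines the proof, and Section 5 contains all of it.

## 2 Definitions

Let $P$ be a probability distribution on $\mathbb R^d$ with finite support $F$, and write $\mu_x=P(\{x\})>0$ for $x\in F$. The risks and distances below depend on a clustering of $\mathbb R^d$ only through its restriction to $F$. As in [2], we identify clusterings that agree on $F$. Thus a *partition* is a partition of $F$ into at most $k$ non-empty *clusters*. (The proof is unchanged if $|F|\ge k$ and exactly $k$ clusters are required.)

For non-negative weights $w\in\mathbb R^F$, a non-empty set $B\subseteq F$ and a partition $\mathcal C$, put

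$$w(B)=\sum_{x\in B}w_x,\qquad R(w,B)=\min_{a\in\mathbb R^d}\sum_{x\in B}w_x\|x-a\|^2,\qquad R(w,\mathcal C)=\sum_{C\in\mathcal C}R(w,C).$$

The last quantity is the *k-means risk*. A partition is *optimal* if it minimizes $R(\mu,\cdot)$. The *center* of $B$ is its center of mass under $\mu$,

$$c_B=\frac1{\mu(B)}\sum_{x\in B}\mu_x\,x .$$

Let $\hat\mu\in\mathbb R^F$ be the vector of relative frequencies in a sample $S$ of $m$ independent draws from $P$. The *risk-minimizing algorithm* $A$ returns a partition $A(S)$ minimizing $R(\hat\mu,\cdot)$, with ties broken by an arbitrary rule. The distance $d_P(\mathcal C,\mathcal D)$ is the probability that two independent draws from $P$ share a cluster in exactly one of $\mathcal C$ and $\mathcal D$.

**Definition 1 (Instability [1, 2]).** *For independent samples $S_1,S_2$ of size $m$, let*

$$\operatorname{Instability}(A,P,m)=\mathbb E\,d_P\big(A(S_1),A(S_2)\big).$$

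*The algorithm $A$ is* stable *on $P$ if this tends to zero as $m\to\infty$.*

## 3 Stability of the k-Means Algorithm

**Theorem 2 (Ben-David, Pál and Simon [2, Theorem 4]).** *Let $P$ be a finitely supported distribution on $\mathbb R^d$. The k-means risk-minimizing algorithm $A$ is stable on $P$ if and only if there is exactly one optimal partition. If there is more than one, then*

$$\liminf_{m\to\infty}\operatorname{Instability}(A,P,m)>0 .$$

The only outside result we need is the multivariate central limit theorem. It says that $Z_m=\sqrt m\,(\hat\mu-\mu)$ converges in distribution to a centered Gaussian vector $Z$ with covariance $\Sigma=\operatorname{diag}(\mu)-\mu\mu^T$. In particular, $\hat\mu\to\mu$ in probability. Both $Z_m$ and $Z$ lie in

$$H=\Big\{z\in\mathbb R^F:\ \sum_{x\in F}z_x=0\Big\}.$$

For non-zero $z\in H$ we have $z^T\Sigma z=\operatorname{Var}_{x\sim P}(z_x)>0$, so $Z$ has a positive density on $H$. Hence, for every non-empty set $U$ that is open in $H$,

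$$\liminf_{m\to\infty}\Pr[Z_m\in U]\ \ge\ \Pr[Z\in U]\ >\ 0. \tag{1}$$

## 4 Proof Outline

The main task is to show that, of two optimal partitions $\mathcal C\ne\mathcal D$, the sample prefers $\mathcal D$ with probability bounded away from zero.

**Step 1:** Under perturbed weights, the risk of a partition is its cost at the old centers, which is linear in the weights, minus a gain from moving the centers (Observation 3).

**Step 2:** Some cluster of $\mathcal C$ cuts an off-center piece out of a cluster of $\mathcal D$ (Lemma 4).

**Step 3:** Raising or lowering the weight of that cluster of $\mathcal C$ gives $\mathcal D$ a gain and gives $\mathcal C$ none. For at least one of the two choices, the linear part does not favor $\mathcal C$ either. By (1), a non-vanishing fraction of samples deviate from $\mu$ in roughly this way (Lemma 5).

## 5 The Technical Lemmas

We begin with the classical parallel axis identity.

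**Observation 3 (Gain from Recentering).** *For positive weights $w$, a non-empty set $B\subseteq F$ and any $a\in\mathbb R^d$,*

$$R(w,B)=\sum_{x\in B}w_x\|x-a\|^2-\frac1{w(B)}\Big\|\sum_{x\in B}w_x(x-a)\Big\|^2. \tag{2}$$

*For $w=\mu$ this reads*

$$\sum_{x\in B}\mu_x\|x-a\|^2=R(\mu,B)+\mu(B)\,\|c_B-a\|^2. \tag{3}$$

*Proof.* Let $v=\sum_{x\in B}w_x(x-a)$. Replacing $a$ by $a+h$ changes the first sum in (2) by $w(B)\|h\|^2-2h^Tv$. The minimum of this over $h$ is $-\|v\|^2/w(B)$. □

**Lemma 4 (Off-Center Piece).** *If $\mathcal C\neq\mathcal D$ are optimal partitions, then there are intersecting clusters $C_0\in\mathcal C$ and $D_0\in\mathcal D$ with $c_{C_0\cap D_0}\ne c_{D_0}$.*

*Proof.* We first recall why the clusters of an optimal partition have distinct centers. If two of them had the same center $c$, their union $B$ would contain a point $x\ne c$. Replacing the two by $\{x\}$ and $B\setminus\{x\}$ would lower the risk by at least $\mu_x\|x-c\|^2>0$.

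Now suppose that $c_{C\cap D}=c_D$ for all intersecting $C\in\mathcal C$ and $D\in\mathcal D$. Apply (3) to $B=C\cap D$ with $a=c_C$ and with $a=c_D$, subtract, and sum over all such pairs. This gives

$$0=R(\mu,\mathcal C)-R(\mu,\mathcal D)=\sum_{C,D}\mu(C\cap D)\,\|c_D-c_C\|^2 .$$

So each point of $F$ is assigned the same center by both partitions. In either partition, two points share a cluster exactly when they are assigned the same center. Hence $\mathcal C=\mathcal D$, a contradiction. □

**Lemma 5 (Every Optimum Can Lose).** *If $\mathcal C\ne\mathcal D$ are optimal partitions, then*

$$\liminf_{m\to\infty}\Pr\big[R(\hat\mu,\mathcal C)>R(\hat\mu,\mathcal D)\big]>0 .$$

*Proof.* For $z\in\mathbb R^F$ and positive weights $w$, let $v_B(z)=\sum_{x\in B}z_x(x-c_B)$ and

$$\begin{aligned}
\ell(z)&=\sum_{C\in\mathcal C}\sum_{x\in C}z_x\|x-c_C\|^2-\sum_{D\in\mathcal D}\sum_{x\in D}z_x\|x-c_D\|^2,\\
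q_w(z)&=\sum_{D\in\mathcal D}\frac{\|v_D(z)\|^2}{w(D)}-\sum_{C\in\mathcal C}\frac{\|v_C(z)\|^2}{w(C)} .
\end{aligned}$$

The maps $v_B$ and $\ell$ are linear. We have $v_B(\mu)=0$ by the definition of $c_B$, and $\ell(\mu)=0$ because both partitions are optimal. Applying (2) to each cluster $B$ with $a=c_B$ therefore gives, whenever $w=\mu+tz$ is positive, the exact formula

$$R(w,\mathcal C)-R(w,\mathcal D)=t\,\ell(z)+t^2q_w(z). \tag{4}$$

Take $C_0$ and $D_0$ from Lemma 4, and define $u\in H$ by $u_x=\mu_x\big(\mathbf 1[x\in C_0]-\mu(C_0)\big)$. Since $v_B(\mu)=0$,

$$v_B(u)=\sum_{x\in B\cap C_0}\mu_x(x-c_B).$$

This is zero for every $B\in\mathcal C$, because $B\cap C_0$ is then empty or equal to $B$. For $B=D_0$ it equals $\mu(C_0\cap D_0)(c_{C_0\cap D_0}-c_{D_0})\neq0$. Hence $q_\mu(u)=q_\mu(-u)>0$. Replacing $u$ by $-u$ if necessary, we may also assume $\ell(u)\ge0$.

By continuity at $(t,z)=(0,u)$, there is an $\epsilon>0$ such that $\mu+tz$ is positive and $q_{\mu+tz}(z)>0$ whenever $0<t<\epsilon$ and $\|z-u\|<\epsilon$. The linear function $\ell$ is non-negative on at least half of the ball $\{z\in H:\|z-u\|<\epsilon\}$, and so on a non-empty subset $U$ of that ball which is open in $H$. Thus (4) is positive for all $z\in U$ and $0<t<\epsilon$. Since $\hat\mu=\mu+m^{-1/2}Z_m$, the lemma follows from (1). □

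*Proof of Theorem 2.* Let $p_m(\mathcal C)=\Pr[A(S)=\mathcal C]$, and let $p_m^*$ be the largest of these finitely many numbers. Two independent samples give the same partition with probability $\sum_{\mathcal C}p_m(\mathcal C)^2$, which lies between $(p_m^*)^2$ and $p_m^*$. The distance between distinct partitions lies between $\delta=\min_x\mu_x^2>0$ and 1. Therefore

$$\delta\,(1-p_m^*)\ \le\ \operatorname{Instability}(A,P,m)\ \le\ 1-(p_m^*)^2. \tag{5}$$

Each risk $R(\cdot,\mathcal C)$ is continuous at $\mu$ by (2), and $\hat\mu\to\mu$ in probability. So $p_m(\mathcal C)\to0$ for every non-optimal $\mathcal C$.

If the optimal partition is unique, it follows that $p_m^*\to1$, and (5) gives stability. Otherwise, Lemma 5 gives $\limsup_m p_m(\mathcal C)<1$ for every optimal $\mathcal C$ as well. Then $\limsup_m p_m^*<1$, and (5) gives $\liminf_m\operatorname{Instability}(A,P,m)>0$. □

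## 6 Conclusions and Discussion

The saving comes from writing down a direction in which a given optimum loses. In [2] the existence of such a direction is inferred from the first two derivatives of the risk (Lemma 6 there). That takes a comparison of cluster weights, a no-ties lemma, a reconstruction of the partition from a graph defined by its Hessian, and a case analysis for indefiniteness (Lemmas 7–10). Our Lemma 4 and the vector $u$ replace these steps. Because (4) is exact and $u$ already lies in $H$, the Taylor estimates and the two cone constructions (Corollary 11 and Lemmas 12–13) reduce to one appeal to continuity.

The argument also gives two facts that the proof did not need. First, by (4), the Hessian of the risk difference at $\mu$ has quadratic form $2q_\mu$. Exchanging $\mathcal C$ and $\mathcal D$ shows that it is always indefinite, whereas [2, Lemma 10] asserts this only when the gradient vanishes.

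Second, the instability has a limit under every tie-breaking rule. By Skorokhod's representation theorem we may assume that $Z_m\to Z$ almost surely. For each pair of distinct optimal partitions, $q_\mu$ is a non-zero polynomial on $H$, so $q_\mu(Z)\ne0$ almost surely. Likewise, either $\ell$ vanishes on $H$ or $\ell(Z)\ne0$ almost surely. By (4), the difference of the two empirical risks eventually has a constant non-zero sign. Non-optimal partitions eventually lose to optimal ones, so almost surely one partition is the unique empirical minimizer for all large $m$. Hence each $p_m(\mathcal C)$ converges, and so does the instability, which equals $\sum_{\mathcal C,\mathcal D}p_m(\mathcal C)p_m(\mathcal D)\,d_P(\mathcal C,\mathcal D)$.

Like [2], we rely on finite support, both to have finitely many partitions and to apply (1). For general distributions the cluster boundaries also move with the sample. Formula (4) does not account for that effect, and we make no claim about that case.
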